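# Newsvendor Optimization with k Randomly Designed Expectations: Relative Regret of Order 1/k²

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust newsvendor models start from given partial information, such as the mean and the standard deviation of the demand. We let the newsvendor choose the information. She fixes $k$ functions in advance, learns their exact expectations under an unknown nonnegative demand with finite mean, and then orders. The order is judged by the ratio of its expected cost to the full-information optimum, the Relative Expected Value of Distribution (REVD). Let $r$ be the ratio of the larger to the smaller of the unit holding and stock-out costs. We show that functions drawn at random, independently of the demand distribution, give expected REVD at most $1+O(r/k^2)$ for every distribution, once $k$ exceeds a constant multiple of $r$. For fixed costs the rate $k^{-2}$ is optimal, and the factor $r$ is also optimal when the ordering cost is small enough. No deterministic choice of functions beats the rate $k^{-3/2}$. Finally, as the ordering cost tends to zero, no finite list of functions that are differentiable at a common positive point improves on the worst-case guarantee of the mean alone.

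## 1 Introduction

A newsvendor orders $q\ge0$ units and then faces a random demand $z\geq 0$ with distribution $F$ and finite mean $\mu$. With unit ordering cost $c$, holding cost $p$ and stock-out cost $t$, her expected cost is

$$G_F(q)=cq+tE_F(z-q)^++pE_F(q-z)^+ .$$

Throughout, $p,t>0$ and $0\le c<t$. We put $r=\max\{t/p,\,p/t\}$ and $G_F^*=\min_{q\ge0} G_F(q)$.

When only the mean and the standard deviation are known, Scarf [14] minimizes the worst-case cost. Yue, Chen and Wang [17] and Perakis and Roels [12] minimize the worst case of the regret $G_F(q)-G_F^*$. Zhu, Zhang and Ye [18] work with the ratio

$$REVD_F(q)=G_F(q)/G_F^*$$

and compute the min-max order given the mean and either the support or the standard deviation. (We read $0/0$ as $1$, and $x/0$ as $\infty$ for $x>0$.)

Because the REVD has no units, one can ask for a single bound on it that holds for all demand distributions, whatever their location and spread. This leads to the question studied here. *If the newsvendor may keep track of $k$ averages of her choice, in place of those of $z$ and $z^2$, which should she keep, and what ratio can she guarantee?*

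A *summary* of length $k$ is a Borel map $\varphi:[0,\infty)\to\mathbb R^k$, whose coordinates we call *statistics*. A *scheme* consists of a summary $\varphi_\omega$ and an ordering rule $q_\omega:\mathbb R^k\to[0,\infty)$, both depending measurably on a random seed $\omega$. Its *guarantee* is

$$\sup_F\ E_\omega\, REVD_F\big(q_\omega(E_F\varphi_\omega(z))\big),$$

where $F$ ranges over the distributions for which $\varphi_\omega$ is almost surely integrable. Thus $F$ may depend on the scheme but not on the seed. Let $R_k$ be the infimum of the guarantees of schemes of length $k$, and let $R_k^{\det}$ be the infimum over schemes with no seed. For a fixed summary, the best rule is the min-max REVD order of [18] for the set $\{F:E_F\varphi=m\}$, where $m$ is the observed vector.

We prove the following, where $C$ is an absolute constant.

1. $R_k\le 1+Cr/k^2$ for $k\ge Cr$. The statistics do not depend on the costs, and no bound on the demand is needed (Theorem 1).
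2. For fixed costs, $R_k\ge1+\Omega(k^{-2})$ and $R_k^{\det}\ge1+\Omega(k^{-3/2})$. If $k\ge r$ and $c$ is small enough in terms of $k,p,t$, then $R_k\ge 1+r/(Ck^2)$ (Theorem 2).
3. As $c\to0$, a summary that is almost surely differentiable at a fixed positive point cannot guarantee less than $1+r$, which is what the mean alone achieves (Theorem 3).

For fixed costs, therefore, $\Theta(\epsilon^{-1/2})$ expectations are necessary and sufficient for a guarantee of $1+\epsilon$. Randomizing the order never helps, because $G_F$ is convex. Randomizing what is recorded improves the exponent.

The closest earlier work is that of Gopalan, Okoroafor, Raghavendra, Shetty and Singhal [7]. They show that about $\epsilon^{-2/3}$ expectations, up to logarithmic factors, determine all convex Lipschitz losses on $[0,1]$ within additive error $\epsilon$, and they prove a matching bound on approximate rank. Our deterministic lower bound has their exponent, but applies to arbitrary ordering rules for a single cost vector. Our upper bound passes that exponent, with relative error and unbounded demand.

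Kahane [9] constructed curves $\Phi$ in $\mathbb R^k$ with $\|\Phi(x)-\Phi(y)\|^2=(1+O(1/k))|x-y|$; see also Assouad [1] and Talagrand [15]. Through formula (3) below, these curves give the guarantee $1+O(1/k)$ for fixed costs. This is the best bound on $R_k$ that we know how to extract from published work.

Quantile sketches [3] use about $1/\epsilon$ counters, times factors that grow with the range of the data. Coresets for the one-dimensional median have size about $\epsilon^{-1/2}$ [8], but they are selected after seeing the data and are not lists of expectations. Cristi, Russo and Zhang [4] show that even the entire moment sequence secures no positive fraction of the optimal newsvendor profit. Theorem 3 is a barrier of a similar kind for the cost ratio and for all differentiable statistics.

The construction borrows the coloring of multiscale bumps from [1], and hashing and medians from [2, 3]. The lower bounds use Le Cam's testing method [16], a standard trace argument from the theory of widths [11], and the discounted determinant argument used for linear bandits [13].

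## 2 Min-Max REVD with k random statistics

We first build a random curve that reproduces the function $|x-y|$ at all scales. We then use it to estimate $G_F$ and to search for its minimum.

Let $\mathcal D$ be the set of dyadic intervals $[a2^j,(a+1)2^j)$ with $a,j\in\mathbb Z$ and $a\ge0$. For $I\in\mathcal D$ define the tent

$$S_I(x)=|I|^{-1/2}\operatorname{dist}(x,\mathbb R\setminus I).$$

The derivatives of the tents form the Haar basis of $L^2[0,\infty)$. Parseval's identity for the indicator of $[x,y]$ gives

$$\sum_{I\in\mathcal D}\big(S_I(x)-S_I(y)\big)^2=|x-y|. \tag{1}$$

We will add the tents up in $K$ groups, keeping apart those that are close in both position and scale. For $|I|\le|J|$ put

$$\operatorname{sep}(I,J)=\operatorname{sep}(J,I)=\Big(1+\frac{\operatorname{dist}(I,J)}{|J|}\Big)\Big(\frac{|J|}{|I|}\Big)^{1/4}.$$

**Lemma 1.** *For every integer $K\ge1$ there is a random coloring $\chi:\mathcal D\to\{1,\dots,K\}$ such that, for all $I\ne J$, the event $\chi(I)=\chi(J)$ has probability at most $2/K$, and never occurs if $\operatorname{sep}(I,J)\le K/40$.*

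Let $e_1,\dots,e_K$ be the coordinate vectors of $\mathbb R^K$, and define

$$\Phi(x)=\sum_{I\in\mathcal D}S_I(x)\,e_{\chi(I)} .$$

**Lemma 2.** *The series converges absolutely. With $A=20000$, for all $x,y\ge0$,*

$$\Big|\,\|\Phi(x)-\Phi(y)\|^2-|x-y|\,\Big|\le \frac AK|x-y|,\qquad E_\chi\Big|\,\|\Phi(x)-\Phi(y)\|^2-|x-y|\,\Big|\le \frac{2A}{K^2}|x-y|. \tag{2}$$

Since $\Phi(0)=0$, both $\Phi(z)$ and $\|\Phi(z)\|^2$ are integrable whenever $z$ has a finite mean. Now

$$G_F(q)=cq+\frac{t-p}2(\mu-q)+\frac{t+p}2E_F|z-q|. \tag{3}$$

Let $\widehat G(q)$ be the result of replacing $E_F|z-q|$ in (3) by

$$E_F\|\Phi(z)-\Phi(q)\|^2=E_F\|\Phi(z)\|^2-2\langle E_F\Phi(z),\Phi(q)\rangle+\|\Phi(q)\|^2 .$$

The whole function $\widehat G$ is determined by $\mu$ and $K+1$ further expectations. We have $\frac{t+p}2E_F|z-q|\le rG_F(q)$, so (2) gives, for each $q\geq0$,

$$|\widehat G(q)-G_F(q)|\le\frac{rA}K G_F(q),\qquad E_\chi|\widehat G(q)-G_F(q)|\le\frac{2rA}{K^2}G_F(q).$$

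Draw three independent colorings, and let $\widetilde G(q)$ be the median of the three estimates. The median can be far off only if two of the estimates are. Write $G=G_F$ and $\operatorname{err}(q)=|\widetilde G(q)-G(q)|$. Markov's inequality gives

$$\operatorname{err}(q)\le\eta\, G(q)\ \text{ always},\qquad P\big(\operatorname{err}(q)\ge\lambda G(q)\big)\le(\epsilon/\lambda)^2\ \text{ if }\lambda>0,\ G(q)>0, \tag{4}$$

for each $q$, with $\eta=rA/K$ and $\epsilon=4rA/K^2$.

The second bound in (4) holds for one $q$ at a time. A global minimizer of $\widetilde G$ might sit at one of the rare points where the error is of order $\eta$. We therefore use a coarse-to-fine search, in the spirit of classical interval elimination [10].

Given $B>0$, put $h_j=2^{-j-1}B$ and $x_0=B/2$. For $j\ge1$, let $x_j$ minimize $\widetilde G$ over

$$\{x_{j-1}-h_j,\ x_{j-1},\ x_{j-1}+h_j\},$$

taking the leftmost point in case of a tie. The order is $\hat q=\lim_j x_j$. Although the search passes through infinitely many scales, its errors do not accumulate.

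**Lemma 3.** *Let $G\ge0$ be continuous and convex on $[0,B]$, with minimum $G^*$. Let $\widetilde G$ be a random function satisfying (4) with $\eta\le1/10$. Then*

$$G(\hat q)\le(1+17\eta)G^*\ \text{ always},\qquad E\,G(\hat q)\le(1+630\epsilon)G^*.$$

We take $B=(1+r)\mu$, and order $0$ if $\mu=0$. The interval $[0,B]$ contains a minimizer of $G_F$, because $G_F(q)\ge p(q-\mu)>t\mu=G_F(0)$ for $q>B$.

The scheme uses $3K+4$ statistics. For $k\ge10^6r$, the choice $K=\lfloor (k-4)/3\rfloor\ge k/4$ gives $\eta\le1/10$. Substituting in Lemma 3 proves the main result.

**Theorem 1.** *For every $k\ge 10^6$ there is a random summary of length $k$, not depending on the costs, with the following property. If $k\ge10^6r$, then for every distribution $F$ on $[0,\infty)$ with finite mean, the order $\hat q$ satisfies*

$$E_\omega\,REVD_F(\hat q)\le1+\frac{10^9\,r}{k^2}.$$

*Moreover, $REVD_F(\hat q)\le1+2\cdot10^6\,r/k$ for every seed.*

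The last bound still protects the newsvendor if the distribution is chosen with knowledge of the seed.

## 3 Min-Max REVD with arbitrary statistics

We now bound the guarantee of every scheme from below. Put

$$\tau=\frac{t-c}{t+p},\qquad \kappa=\min\{\tau,1-\tau\}.$$

The right derivative of $G_F$ at $q$ is $(t+p)(F(q)-\tau)$.

Our distributions are supported on $\{0,1,\dots,T\}$. Fix $i\in\{0,\dots,T-1\}$, weights $s_j\ge0$ for the other indices $j\in\{0,\dots,T-1\}$, and $\Delta>0$, such that

$$\sum_{j<i}s_j\le\frac\tau4,\qquad\sum_{j>i}s_j\le\frac{1-\tau}4,\qquad\Delta\le\frac\kappa2. \tag{5}$$

For numbers $\xi_j\in[-1,1]$, let $F^\pm_\xi$ be the sum of the following nonnegative masses:

- $s_j(1+\xi_j)$ at $j$ and $s_j(1-\xi_j)$ at $j+1$, for each $j\ne i$;
- $\tau\pm\Delta-2\sum_{j<i}s_j$ at $i$;
- $1-\tau\mp\Delta-2\sum_{j>i}s_j$ at $i+1$.

The cost has slope $\pm(t+p)\Delta$ on $(i,i+1)$. By convexity, the regret is at least $(t+p)\Delta/2$ if the sign is $+$ and $q\ge i+\frac12$, or if the sign is $-$ and $q<i+\frac12$. A good order must therefore reveal the sign.

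Put $M_j=\varphi(j)-\varphi(j+1)\in\mathbb R^k$. The newsvendor observes

$$E_{F^\pm_\xi}\varphi=m_0\pm\Delta M_i+\sum_{j\ne i}s_j\xi_jM_j, \tag{6}$$

where $m_0$ depends on neither the sign nor $\xi$. The sign is hard to read when $M_i$ is a small combination of the other vectors.

**Lemma 4.** *Fix a summary and an ordering rule. Suppose that all $s_j>0$ and*

$$M_i=\sum_{j\ne i}f_jM_j\quad\text{with}\quad\sum_{j\ne i}(f_j/s_j)^2\le(2\pi\Delta)^{-2}.$$

*Draw the sign uniformly, and draw the $\xi_j$ independently with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then the expected regret is at least $(t+p)\Delta/8$.*

The next lemma supplies such combinations. Its second part places almost all of the coefficients on one side of $i$, which is what produces the factor $r$.

**Lemma 5.** *Let $M_0,\dots,M_{T-1}\in\mathbb R^k$. In each of the following cases, for at least half of the indices $i$ one can write $M_i=\sum_{j\ne i}f_jM_j$ with $\sum_{j\ne i}(f_j/w_{ij})^2\le1$.*

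*(a) $T=4k$ and $w_{ij}=1$.*

*(b) $T$ is large enough in terms of $k$, and $w_{ij}=e^{-(i-j)/(2n)}\,1_{j<i}+T^{-3}$ with $n=6k$.*

We apply these lemmas in three ways.

**Random summaries, any $c$.** Take $T=4k$, $s_j=\kappa/(4T)$ and $\Delta=\kappa/(8\pi T)$. Draw $i$ uniformly, and draw the sign and $\xi$ as in Lemma 4. This random distribution does not depend on the seed. For each seed, Lemmas 4 and 5(a) give expected regret at least $(t+p)\Delta/16$.

Ordering $0$ or $T$ shows that $G_F^*\le T\min\{t,p+c\}$. Also

$$(t+p)\kappa=\min\{t-c,\,p+c\}\ge(1-c/t)\min\{t,\,p+c\}.$$

Averaging over the seed, the expected REVD exceeds $1$ by at least $(1-c/t)/(128\pi T^2)$. The guarantee, being a supremum over $F$, is at least as large as this average.

**Deterministic summaries.** Now the weights may depend on $\varphi$. Take $T=4k$, and take $i$ and $f$ from Lemma 5(a). Put $\Delta=\kappa/(4\sqrt T)$ and $s_j=\Delta|f_j|$. Condition (5) holds because $\sum|f_j|\le\sqrt T$.

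Use $\xi_j=\mp\operatorname{sign}f_j$ in $F^\pm_\xi$. By (6), both distributions give the observation $m_0$. One of them therefore has regret at least $(t+p)\Delta/2$, and its REVD exceeds $1$ by at least $(1-c/t)/(8T^{3/2})$.

**Random summaries, small $c$.** Let $k\ge r$. Fix $T\ge\max\{r,3\}$ as in Lemma 5(b), and let $c\le\min\{p,t\}/T$. Suppose first that $t\ge p$, so that $\tau\ge1/3$ and $1-\tau\ge1/(3r)$.

Take $s_j=w_{ij}/(30n)$ and $\Delta=1/(60\pi n)$. Then

$$\sum_{j<i}s_j\le\frac{2n+1}{30n}\le\frac1{12},\qquad \sum_{j>i}s_j\le\frac1{30n}\le\frac1{12r},\qquad \Delta\le\frac1{6r},$$

so (5) holds. With $i$ uniform, the expected regret is again at least $(t+p)\Delta/16$. Since $\sum_{m\ge1}me^{-m/(2n)}\le4n^2$,

$$\begin{aligned}G_F^*\le G_F(i+1)&\le cT+p+2p\sum_{j<i}s_j(i-j)+2t\sum_{j>i}s_j(j-i)\\&\le 2p+\frac{4n}{15}p+\frac tT\ \le\ pn .\end{aligned}$$

Hence the guarantee exceeds $1$ by at least $(1+r)/(960\pi n^2)$.

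If $p>t$, then $1-\tau\ge1/3$ and $\tau\ge1/(3r)$. The mirror image of the argument applies: use Lemma 5(b) for the reversed sequence, and bound $G_F^*\le G_F(i)\le tn$.

Collecting the three cases gives

**Theorem 2.** *For all $k\ge1$, $p,t>0$ and $0\le c<t$,*

$$R_k\ge1+\frac{1-c/t}{6500\,k^2},\qquad R_k^{\det}\ge1+\frac{1-c/t}{64\,k^{3/2}}.$$

*If $k\ge r$, there is $c_0=c_0(k,p,t)>0$ such that, for $0\le c\le c_0$,*

$$R_k\ge1+\frac{r}{2\cdot10^5\,k^2}.$$

In particular, for $k\ge10^6r$ and $c\le c_0$, the quantity $R_k-1$ lies between two absolute multiples of $r/k^2$.

## 4 Min-Max REVD with differentiable statistics

The statistics of Section 2 oscillate at every scale. We show that this cannot be avoided if one summary is to serve all ordering costs.

First consider ordering the mean. With $D=E_F(z-\mu)^+=E_F(\mu-z)^+$, its cost is $G_F(\mu)=c\mu+(t+p)D$. If $q\ge\mu$, then $G_F(q)\ge c\mu+pD$. If $q<\mu$, then $E_F(z-q)^+\ge\max\{D,\mu-q\}$, so

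$$G_F(\mu)\le cq+(c+t+p)E_F(z-q)^+ .$$

Together the two cases give

$$REVD_F(\mu)\le1+\max\{t/p,\ (p+c)/t\}\le1+r+c/t .$$

Near a point of differentiability, a summary sees only the local mean to first order. Everything else can be masked by a little mass placed elsewhere.

**Lemma 6.** *Fix $p,t$ and a random summary that is almost surely differentiable at a fixed point $z_0>0$. Let $c_m\ge0$ tend to $0$. Suppose that for each $m$, some ordering rule based on this summary has guarantee at most $\rho$ at ordering cost $c_m$. Then $\rho\ge1+r$.*

Applying the lemma with $c_m=0$ and with $c_m\downarrow0$ yields

**Theorem 3.** *Fix $p,t$ and a deterministic or random summary of finite length that is almost surely differentiable at a fixed positive point. Let $R(c)$ be the infimum of the guarantees of ordering rules based on it. Then*

$$R(0)\ge1+r\qquad\text{and}\qquad\liminf_{c\downarrow0}R(c)\ge1+r,$$

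*whereas the mean alone guarantees $1+r+c/t$.*

The theorem covers every finite list of moments, histogram frequencies and partial expectations fixed in advance.

## 5 A numerical example

Take the costs $p=10.10$ and $t=15.20$ used in [18], following Gallego and Moon [6], and let $c=0$. Then $1+r\approx2.505$. Both distributions below have mean $900$ and standard deviation $120$.

| | Demand values | Probabilities | Best order | Minimal cost |
|---|---|---|---|---|
| $F_1$ | $540,\ 940$ | $1/10,\ 9/10$ | $940$ | $404$ |
| $F_2$ | $899,\ 15300$ | $14400/14401,\ 1/14401$ | $899$ | $15.2$ |

For $899\le q\le940$,

$$G_{F_1}(q)=404+12.67\,(940-q),\qquad G_{F_2}(q)\approx15.2+10.098\,(q-899).$$

The two ratios meet near $q=900.85$, so every order has REVD above $2.22$ under one of the two distributions. The distant atom of $F_2$ supplies the variance at very little cost. By Theorem 3, no finite list of differentiable statistics eliminates all examples of this kind. By Theorem 1, sufficiently many sums of tents do.

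## 6 Conclusions and Future Work

For fixed costs, the best guarantee obtainable from $k$ expectations chosen in advance is $1+\Theta(k^{-2})$. Attaining this rate requires random statistics. Attaining it with one summary for all ordering costs also requires nondifferentiable ones.

The constants in Theorem 1 are far too large for practice, and smaller ones would be valuable. We have not determined the dependence on $r$ when $k$ is below $r$, or when $c$ is a fixed positive number. Other natural extensions are to expectations estimated from samples, to statistics chosen in several rounds, and to several items sharing a capacity.

## 7 Appendix

### 7.1 Proof of Lemma 1.

Put $N=K/40$, and say that distinct intervals $I,J$ *conflict* if $\operatorname{sep}(I,J)\le N$.

Fix $I$ and an integer $s\ge0$. A conflicting $J$ of length $2^s|I|$ satisfies $\operatorname{dist}(I,J)\le(N2^{-s/4}-1)|J|$. There is no such $J$ if $N2^{-s/4}<1$. Otherwise there are at most $2(N2^{-s/4}-1)+3\le3N2^{-s/4}$. Summing over $s$, the interval $I$ conflicts with at most $19N<K/2$ intervals at least as long as itself.

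Color a finite subfamily of $\mathcal D$ in order of nonincreasing length. Give each interval a uniformly random color among those not used by earlier conflicting intervals. At least $K/2$ colors are always available, so both conclusions hold within the subfamily. Give color $1$ to all other intervals.

Now let the subfamilies increase to $\mathcal D$. The space $\{1,\dots,K\}^{\mathcal D}$ is compact and metrizable, and every sequence of probability measures on such a space has a weakly convergent subsequence [5]. The events $\chi(I)=\chi(J)$ are both open and closed, so their probabilities pass to the limit. Finally, discard the null set on which some conflicting pair shares a color. ∎

### 7.2 Proof of Lemma 2.

Let $d=|x-y|>0$ and $a_I=S_I(x)-S_I(y)$. Then $a_I=0$ unless $I$ contains $x$ or $y$, and

$$|a_I|\le\min\{\tfrac12|I|^{1/2},\ d\,|I|^{-1/2}\}.$$

Hence $\sum|a_I|<\infty$. Taking $y=0$ gives the absolute convergence of $\Phi(x)$.

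By (1),

$$\|\Phi(x)-\Phi(y)\|^2-d=\sum_{I\ne J}a_Ia_J\,1_{\chi(I)=\chi(J)} .$$

In view of Lemma 1, both bounds in (2) follow from

$$\sum_{I\ne J,\ \operatorname{sep}(I,J)>N}|a_Ia_J|\le\frac{500\,d}N,\qquad N=K/40. \tag{7}$$

To prove (7), we may restrict to $|I|\le|J|$ at the price of a factor $2$. Write $|J|=2^s|I|=bd$. Here $s\ge0$ is an integer and $b$ runs through a geometric progression of ratio $2$.

For each $(s,b)$, at most four pairs have $a_Ia_J\ne0$. These pairs have $\operatorname{dist}(I,J)\le d$, and so $\operatorname{sep}(I,J)\le(1+1/b)2^{s/4}$. Fix $s$ and consider two ranges of $b$.

(i) $b\le1$. The condition $\operatorname{sep}(I,J)>N$ forces $b<2\cdot2^{s/4}/N$. Also $|a_Ia_J|\le\frac14\,db\,2^{-s/2}$. The sum of these bounds over $b$ is at most $d\,2^{-s/4}/N$.

(ii) $b>1$. The condition $\operatorname{sep}(I,J)>N$ forces $2^{-s/4}<2/N$. Also

$$|a_Ia_J|\le d\min\{\tfrac12\,2^{-s/2},\ 2^{s/2}/b\}.$$

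Use the first bound for the $s+1$ values of $b$ in $(1,2^{s+1}]$, and the second for larger $b$. The sum is at most $\frac12(s+3)\,d\,2^{-s/2}\le(s+3)\,d\,2^{-s/4}/N$.

Thus the left side of (7) is at most

$$\frac{8d}N\sum_{s\ge0}(s+4)2^{-s/4}<\frac{500\,d}N.\qquad ∎$$

### 7.3 Proof of Lemma 3.

Let $q^*$ be a minimizer of $G$, and put $g=G-G^*$. The search has three properties:

- the windows $W_j=[x_j-h_j,\,x_j+h_j]$ are nested, start from $W_0=[0,B]$, and shrink to $\hat q$;
- each center $x_j$ is a multiple of $h_j$;
- the values $\widetilde G(x_j)$ do not increase.

If every window contains $q^*$, then $\hat q=q^*$. Otherwise let $W_j$ be the first window that does not, and write $x=x_j$ and $h=h_j$. We treat the case where $W_j$ lies to the right of $q^*$. The other case is symmetric.

**The sure bound.** We have $x-h>q^*\ge x_{j-1}-2h$. So $x$ is not the leftmost of the three points compared at step $j$, and $x-h$ was also compared. Moreover,

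$$h<x-q^*\le3h. \tag{8}$$

Convexity gives $g(x-h)\le\frac23g(x)$. Since $\widetilde G(x)\le\widetilde G(x-h)$,

$$\tfrac13g(x)\le\operatorname{err}(x)+\operatorname{err}(x-h). \tag{9}$$

The right side is at most $\eta\,(2G^*+\frac53g(x))$. As $\eta\le1/10$, it follows that $g(x)\le12\eta G^*$. Every later center, and by continuity $\hat q$, therefore has cost at most

$$\frac{1+\eta}{1-\eta}(1+12\eta)\,G^*\le(1+17\eta)\,G^*.$$

**The bound in expectation.** If $G^*=0$ there is nothing more to prove, so normalize $G^*=1$. The points $x$, $x-h$ and all later centers have cost at most $3$. For any fixed point $u$ with $G(u)\le3$, (4) gives

$$P(\operatorname{err}(u)\ge\lambda)\le9\epsilon^2/\lambda^2. \tag{10}$$

Fix $\rho>0$ and consider the event that $\hat q>q^*$ and $g(\hat q)>3\rho$. If it can occur, there are nonrandom points $q^*<b_1<b_2<b_3$ with $g(b_l)=l\rho$, and on the event $\hat q>b_3$. Put $d=b_1-q^*$ and $w=b_3-b_2$. We show that the event forces a large error at one of a sparse nonrandom set of points.

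(i) $g(x)\ge\rho$. Then $x-q^*\in[2^id,\,2^{i+1}d)$ for some integer $i\ge0$, and $g(x)\ge2^i\rho$ by convexity. For given $i$, (8) leaves at most three values of $h$, and two values of $x$ for each. By (9), one of at most $12$ fixed points has error at least $2^i\rho/6$. By (10), this case has probability at most

$$\sum_{i\ge0}12\cdot\frac{324\,\epsilon^2}{4^i\rho^2}=\frac{5184\,\epsilon^2}{\rho^2}.$$

(ii) $g(x)<\rho$. Then $h<x-q^*<d<\hat q-q^*\le4h$. This leaves at most two values of $h$, and hence at most four values of $x$. The probability that case (ii) occurs with $\operatorname{err}(x)\ge\rho/2$ is thus at most $144\epsilon^2/\rho^2$.

Suppose instead that $\operatorname{err}(x)<\rho/2$. Let $x'$ be the first later center that exceeds $b_2$, and let $h'$ be its step. Then $x'-h'\le b_2$ and $b_3<\hat q\le x'+h'$. Hence

$$h'\ge x'-b_2,\qquad h'>w/2 .$$

Also $\widetilde G(x')\le\widetilde G(x)$, so $\operatorname{err}(x')>g(x')-\frac32\rho$. The multiples of all steps larger than a given number lie in a single lattice, whose spacing exceeds that number. We can therefore count the possible values of $x'$.

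- At most two lie in $(b_2,\,b_2+w]$. There the error must exceed $\rho/2$.
- For each $i\ge0$, at most one lies in $(b_2+2^iw,\ b_2+2^{i+1}w]$. There $g(x')\ge2\rho+2^i\rho$ by convexity, so the error must exceed $2^i\rho$.

By (10), these possibilities have total probability at most $(72+12)\epsilon^2/\rho^2$.

Adding the cases, on both sides of $q^*$, gives

$$P(g(\hat q)>3\rho)\le\frac{2\cdot5412\,\epsilon^2}{\rho^2}\le\Big(\frac{105\,\epsilon}\rho\Big)^2 .$$

Hence $E\,g(\hat q)\le\int_0^\infty\min\{1,(315\epsilon/\lambda)^2\}\,d\lambda=630\epsilon$. ∎

### 7.4 Proof of Lemma 4.

Put $v_j=2\Delta f_j/s_j$, so that $\|v\|\le1/\pi$. The right side of (6) takes the same value at $(+,\xi)$ as at $(-,\xi+v)$. The total variation distance between the observations under the two signs is therefore at most that between $\xi$ and $\xi+v$.

The density of $\xi$ is $\psi^2$, where $\psi(\xi)=\prod_j\cos(\pi\xi_j/2)$ on the cube and $\psi=0$ outside. The function $\psi$ is Lipschitz. Its partial derivatives are orthogonal in $L^2$, and each has norm $\pi/2$. By the Cauchy–Schwarz inequality,

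$$\tfrac12\int|\psi(\xi-v)^2-\psi(\xi)^2|\,d\xi\le\|\psi(\cdot-v)-\psi\|_2\le\|v\cdot\nabla\psi\|_2=\frac\pi2\|v\|\le\frac12 .$$

Every test of the sign therefore errs with probability at least $1/4$. Apply this to the test that answers $+$ when $q<i+\frac12$. Each error causes regret at least $(t+p)\Delta/2$. ∎

### 7.5 Proof of Lemma 5.

(a) Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto $\{u:\sum_j u_jM_j=0\}$. Then $\sum_i(1-\Pi_{ii})\le k$, so fewer than $2k$ indices have $\Pi_{ii}<1/2$. For any other index, $u=\Pi e_i/\Pi_{ii}$ has $u_i=1$ and $\|u\|^2=1/\Pi_{ii}\le2$. Take $f_j=-u_j$ for $j\neq i$.

(b) Work in the span of the $M_j$, which we may assume is nonzero. On it, $U=\sum_jM_jM_j^{\top}$ is positive definite. Put $\lambda=e^{-1/n}$ and $\delta=T^{-6}$. For $0\le i\le T$ define

$$v_{ij}=\lambda^{i-j}1_{j<i}+\delta,\qquad V_i=\sum_{j=0}^{T-1}v_{ij}M_jM_j^{\top}.$$

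For $i<T$ let $\ell_i=M_i^{\top}V_i^{-1}M_i$. Since $V_{i+1}\succeq\lambda(V_i+M_iM_i^{\top})$,

$$\det V_{i+1}\ge\lambda^k(1+\ell_i)\det V_i .$$

Also $V_0=\delta U$ and $V_T\preceq(1+\delta)U$. Therefore, for $T$ large in terms of $k$,

$$\frac1T\sum_{i<T}\ln(1+\ell_i)\le\frac kn+\frac kT\ln(1+T^6)\le\frac15 .$$

As $\ln(3/2)>2/5$, at least half of the indices have $\ell_i\le1/2$.

For such an index $i$, put $u_j=v_{ij}M_j^{\top}V_i^{-1}M_i$. Then

$$\sum_ju_jM_j=M_i,\qquad\sum_j u_j^2/v_{ij}=\ell_i,\qquad u_i=\delta\ell_i .$$

The numbers $f_j=u_j/(1-\delta\ell_i)$ satisfy $M_i=\sum_{j\ne i}f_jM_j$ and

$$\sum_{j\ne i}\frac{f_j^2}{v_{ij}}=\frac{\ell_i}{1-\delta\ell_i}\le1 .$$

The claim follows because $w_{ij}^2\ge v_{ij}$. ∎

### 7.6 Proof of Lemma 6.

We may assume $\rho<\infty$. Put $\ell(x)=tx^++p(-x)^+$ and $a=\min\{p,t\}$, and fix $\theta\in(0,1)$.

If $p\ge t$, let $Z$ equal $1-\theta$ with probability $\theta$, and $-\theta$ otherwise. If $p<t$, let $Z$ be the negative of this variable. In both cases

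$$EZ=0,\qquad E\ell(Z)=(t+p)\theta(1-\theta),\qquad E\ell(Z-u)=a\theta\ \text{ for some }u\in\{-\theta,\theta\}.$$

Choose $h_m\in(0,z_0)$ with $h_m\to0$ and $c_m/h_m\to0$. Let $y_1,y_2,\dots\in(0,2z_0)$ list all values of all the variables $z_0+h_mZ$, and put $d_j=\varphi_\omega(y_j)-\varphi_\omega(z_0)$.

Fix $\alpha>0$. Since the $d_j$ lie in $\mathbb R^k$, there is an $n$ such that, with probability at least $1-\alpha$, the vectors $d_1,\dots,d_n$ span all the $d_j$. The vector $E_Z\varphi_\omega(z_0+h_mZ)-\varphi_\omega(z_0)$ is a combination of the $d_j$. It is $o(h_m)$ almost surely, by differentiability and $EZ=0$. So for almost every seed in that event,

$$E_Z\varphi_\omega(z_0+h_mZ)-\varphi_\omega(z_0)=\sum_{j\le n}w_{mj}d_j,\qquad w_{mj}=o(h_m). \tag{11}$$

**Two distributions that look alike.** Fix a small $\beta>0$, take $m$ large, and write $h=h_m$. Let $\delta_x$ denote the unit mass at $x$. For $\xi$ uniform on $[0,1]^n$ and independent of the seed, define the probability distributions

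$$P_\xi=\delta_{z_0}+\beta h\sum_{j\le n}\xi_j(\delta_{y_j}-\delta_{z_0}),\qquad Q_\xi=P_\xi+(1-n\beta h)\big(\operatorname{law}(z_0+hZ)-\delta_{z_0}\big).$$

When (11) holds, the observation under $Q_\xi$ is obtained from the formula for the observation under $P_\xi$ by shifting $\xi$ by a vector that tends to $0$. By dominated convergence, the two joint laws of seed and observation are within total variation distance $\alpha+o(1)$.

**The order must be close to $z_0$.** Put $L=2(t+p)nz_0$. For large $m$,

$$G^*_{P_\xi}\le G_{P_\xi}(z_0)\le L\beta h,\qquad G_{P_\xi}(q)\ge\tfrac a2|q-z_0| .$$

The guarantee then gives $E|q-z_0|\le L'\beta h$ under $P_\xi$, where $L'=2\rho L/a$. By Markov's inequality and the total variation bound, under $Q_\xi$ the order satisfies $|q-z_0|\le\sqrt\beta\,h$ with probability at least $1-\alpha-L'\sqrt\beta-o(1)$.

**Such an order is poor under $Q_\xi$.** For these $q$,

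$$G_{Q_\xi}(q)\ge(1-n\beta h)\,h\,(t+p)\big(\theta(1-\theta)-\sqrt\beta\big).$$

On the other hand, $G^*_{Q_\xi}\le G_{Q_\xi}(z_0+hu)\le h(a\theta+2L\beta)$ for large $m$. Letting $m\to\infty$,

$$\rho\ge(1-\alpha-L'\sqrt\beta)\,\frac{(t+p)\big(\theta(1-\theta)-\sqrt\beta\big)}{a\theta+2L\beta}.$$

The constants $L$ and $L'$ do not depend on $\beta$. Let $\beta\to0$, then $\alpha\to0$, and finally $\theta\to0$. This gives $\rho\ge(t+p)/a=1+r$. ∎
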